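# The Exact Denoising Error of One Self-Attention Layer on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention replaces each token by an average of similar tokens and is therefore expected to remove noise. The supplementary material of CDTrans (Xu et al., 2021) asserts that one layer halves the noise of every token in a Gaussian mixture. We determine the best possible guarantee of this kind. Take $m$ tokens in dimension $d$, a fixed noise level $\sigma$, and a fixed configuration of unit centers with minimum distance $r$. There is a critical dimension $d_*\sim 8\sigma^2r^{-2}\log m$ such that the worst-token error can vanish exactly when $d-d_*\to\infty$. The optimal error of one layer then has order

$$\frac{\log(d-d_*)}{d-d_*}+m^{-\min\{1/2,\;r^2/(r^2+2\sigma^2)\}},$$

and we identify it up to a factor $1+o(1)$. A multiple of the identity attains it, and no other key–query matrix does better. We also prove a finite-sample bound for any number of clusters, which corrects and extends the earlier assertion.

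## 1 Introduction

The robustness of transformers is often attributed to the averaging performed by attention. Xu et al. (2021) formalize this idea with tokens drawn from Gaussian clusters. Theorem 2 of their supplementary material concerns $\sigma\le1$, nearly orthogonal centers and scores $\lambda\langle x_i,x_j\rangle$. It states that every output lies within $\sigma/2$ of its center once $\lambda$ and $d/(\lambda^2\log m)$ are large enough. This leaves open how small the error can be, what dimension is needed, and whether other weights help. The statement also needs an additional hypothesis, because a token can attend almost entirely to itself (Section 5.1).

We find four sources of error: attention to other clusters, attention to the token itself, a bias toward the query, and the noise that survives averaging. Raising $\lambda$ reduces the first and increases the next two. Resolving this competition gives three contributions.

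- We bound the error of every token at finite sample size, allowing any noise level and any number and geometry of centers (Theorem 1).
- We determine the optimal error, including its leading constant, for every growth rate of the dimension. Scalar weights attain it (Theorem 2), and the matching lower bound holds for all key–query matrices (Theorem 3).
- We show that one layer is polynomially worse than averaging with known labels when $2\sigma^2>r^2$. Masking the diagonal and subtracting a multiple of the input removes the loss when $d>\log^4m$ (Corollary 1).

## 2 Related Work

### 2.1 Attention on Gaussian Mixtures

The closest work is Xu et al. (2021), whose model and error criterion we keep. In the same model, Chang et al. (2023) recover the centers from suitably initialized queries. Maulen-Soto et al. (2025) study clustering by linear attention. Smart et al. (2025) denoise a query from a clean context, and Smart et al. (2026) use depth to handle a noisy one. Gabet et al. (2026) compute softmax attention on a Gaussian mixture in the infinite-context limit and construct Bayes denoisers with two heads. Our Lemma 1 is a finite-context counterpart of their Proposition 2.1. The self-weight and the sampling noise, which produce our exponent in $m$, vanish in their limit.

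### 2.2 Finite Contexts

Bohbot et al. (2025) and Boursier and Boyer (2025) bound the distance between attention and its infinite-context limit. Yang (2026) obtains sharp exponents for a single Gaussian in fixed dimension. Like these works, we use the standard device of conditioning on the query, together with Gaussian exponential tilting. Chen et al. (2025) show, for nearly equiangular tokens, that the self-weight takes over at $\lambda\asymp\log m$. Removing the diagonal of a noisy kernel is also an established idea (El Karoui and Wu, 2016; Landa et al., 2020).

### 2.3 Exact Recovery

Thresholds for recovering all labels of a Gaussian mixture are known (Ndaoud, 2022; Chen and Yang, 2021). Our $d_*$ is the classical threshold for known centers, and Theorem 3(a) uses the usual label-swapping argument. The new content is the exact error of one attention layer above this threshold and its optimality over all key–query matrices.

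## 3 Problem Definition

Let $u_1,\dots,u_C\in\mathbb R^d$ be distinct unit vectors, with $C\ge2$. The tokens are

$$x_i=u_{k_i}+h_i,\qquad h_i\sim\mathcal N(0,sI)\ \text{independent},\qquad s=\sigma^2/d,\qquad i\in[m].$$

Cluster $k$ has $m_k\ge2$ tokens. Put $r_{kl}=|u_k-u_l|$, $r=\min_{k\ne l}r_{kl}$ and $\Delta=r^2/2$. Let $U$ be the span of the centers, $P_U$ the projection onto it, and $Q=I-P_U$. For a key–query matrix $A$, define

$$x_i'=\frac{\sum_je^{x_i^\top Ax_j}x_j}{\sum_je^{x_i^\top Ax_j}},\qquad \mathrm{err}(A)=\max_i|x_i'-u_{k_i}|.$$

Xu et al. (2021) treat $A=\lambda I$.

In asymptotic statements, $\sigma>0$, $C$ and the Gram matrix of the centers are fixed, $m\to\infty$, $\min_km_k\ge cm$, and $d=d_m>C$. The letters $c,K$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

A *placement* is a tuple of centers with the given Gram matrix. A deterministic sequence $A=A_m$ *guarantees* $\varepsilon_m$ if $\Pr(\mathrm{err}(A)\le\varepsilon_m)\to1$ uniformly over placements and labelings. Thus $A$ may depend on $\sigma$, the Gram matrix and the cluster sizes, but not on the orientation of the centers. We use the same term for general estimators.

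Let $\bar\Phi$ be the standard Gaussian tail and define $z$ by $\bar\Phi(z)=1/m$, so that $z^2=2\log m-\log\log m+O(1)$. Set

$$d_*=\frac{4\sigma^2z^2}{r^2},\qquad \kappa=\Delta-rz\sqrt s=\Delta\Big(1-\sqrt{d_*/d}\Big),\qquad \theta=\min\Big\{\frac12,\frac{\Delta}{\Delta+\sigma^2}\Big\}.$$

Suppose $d-d_*\to\infty$. Then $\kappa d\asymp d-d_*$ and $d\ge c\log m$. Every such sequence has a subsequence in one of the following two regimes, so we assume one of them holds. The quantity $R$ below will be the optimal error.

**Regime L: $d=O(\log m)$.** Define $\rho$ by $\Pr(|x_i|\ge\rho)=1/m$, so that $\rho\asymp1$. Put

$$R=\sigma^2\rho\,\frac{\log(\kappa d)}{\kappa d}.$$

**Regime H: $d/\log m\to\infty$.** For $\lambda\ge0$, a cluster $k$ and $y\in U$, put

$$a_0=\frac{e^{\lambda\sigma^2}}{m_k},\qquad a_l=\frac{m_l}{m_k}e^{-\lambda\langle u_k+y,\,u_k-u_l\rangle}\quad(l\in[C],\ l\ne k),$$

$$E_k(\lambda,y)^2=\Big|\lambda su_k+\sum_{l\ne k}a_l(u_l-u_k)\Big|^2+\sigma^2(\lambda s+a_0)^2+\frac{\sigma^2}{m_k},$$

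$$R=\min_{\lambda\ge0}\ \max_k\ \max_{y\in U,\ |y|\le z\sqrt s}E_k(\lambda,y).$$

## 4 Analysis

Section 4.1 decomposes the error. Section 4.2 proves the upper bounds for scalar weights, and Section 4.3 proves the lower bound for arbitrary weights.

We use two standard facts about a standard Gaussian vector (Ledoux, 2001). An $L$-Lipschitz function of it exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. If a set has probability $1-\bar\Phi(a)$, its $1$-neighborhood has probability at least $1-\bar\Phi(a+1)$.

### 4.1 Preliminary

Fix a token $i$ and write $k=k_i$, $x=x_i$, $h=h_i$. Let $q=A^\top x$, $\beta=\sqrt s|q|$ and $\hat q=q/|q|$, with any unit vector used if $q=0$. For $j\ne i$ put $g_j=\langle h_j,\hat q\rangle/\sqrt s$. Given $x$, these are independent standard Gaussians. With $J_l=\{j\ne i:k_j=l\}$ and $n_l=|J_l|$, define

$$Z_l=\frac1{n_l}\sum_{J_l}e^{\beta g_j},\qquad Y_l=\frac1{n_l}\sum_{J_l}e^{2\beta g_j},\qquad T_l=\frac1{n_lZ_l}\sum_{J_l}g_je^{\beta g_j}.$$

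Let $w_j$ be the attention weights of token $i$. Put $p_0=w_i$, $p_l=\sum_{J_l}w_j$, $T=\sum_{l=1}^Cp_lT_l$ and $\nu^2=\sum_{j\ne i}w_j^2$.

**Lemma 1.** *We have*

$$x_i'-u_k=D+\sqrt s\,\nu G,\qquad D=p_0h+\sum_{l\ne k}p_l(u_l-u_k)+\sqrt s\,T\hat q,\tag{1}$$

*where $G$ is standard Gaussian on $\hat q^\perp$ given $x$ and $(g_j)$. Moreover,*

$$\frac{p_l}{p_k}=\frac{n_lZ_l}{n_kZ_k}e^{-\langle q,u_k-u_l\rangle},\qquad \frac{p_0}{p_k}=\frac{e^{\langle q,h\rangle}}{n_kZ_k},\qquad \nu^2=\sum_{l=1}^C\frac{p_l^2Y_l}{n_lZ_l^2}\ge\frac{p_k^2}{m_k}.\tag{2}$$

*Given $x$,*

$$\mathbb E\big(Z_le^{-\beta^2/2}-1\big)^2\le\frac{e^{\beta^2}}{n_l},\qquad \mathbb E\big((T_l-\beta)Z_le^{-\beta^2/2}\big)^2=\frac{(1+\beta^2)e^{\beta^2}}{n_l}.\tag{3}$$

*Proof.* The score of $j\in J_l$ is $\langle q,u_l\rangle+\beta g_j$. This gives (2), with the inequality following from $Y_k\ge Z_k^2$. Write $h_j=\sqrt s(g_j\hat q+G_j)$. Given $x$, the $G_j$ are independent standard Gaussians on $\hat q^\perp$ and are independent of the weights. Hence $\sum_{j\ne i}w_jG_j=\nu G$, which gives (1). Finally, (3) follows from independence and $\mathbb E[e^{ag}\phi(g)]=e^{a^2/2}\mathbb E\phi(g+a)$. ∎

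**Lemma 2.** *Let $g_1,\dots,g_N$ be independent standard Gaussians, $t\ge2$ and $e^{t^2/2}\ge N$. Suppose $|\phi'(x)|\le Me^{a|x|}$ with $0\le a\le t/2$. Outside an event of probability $2e^{-t^2/2}$, the condition $\max_j|g_j|\le t$ implies*

$$\Big|\frac1N\sum_j\phi(g_j)-\mathbb E\phi(g_1)\Big|\le\frac{2Mte^{at}}{\sqrt N}.$$

*Proof.* Let $\tilde\phi$ be $\phi$ with its argument clipped to $[-t,t]$. The average of the $\tilde\phi(g_j)$ is $Me^{at}/\sqrt N$-Lipschitz. It is therefore within $Mte^{at}/\sqrt N$ of its mean, except with probability $2e^{-t^2/2}$. Also,

$$|\mathbb E\phi-\mathbb E\tilde\phi|\le\int_{|x|>t}|\phi'(x)|\bar\Phi(|x|)\,dx\le M\int_t^\infty e^{ax-x^2/2}dx\le\frac{Me^{at-t^2/2}}{t-a}\le\frac{Me^{at}}N.\qquad∎$$

**Lemma 3.** *Suppose $d-d_*\to\infty$.*

*(a) In both regimes, $R\asymp\dfrac{\log(d-d_*)}{d-d_*}+m^{-\theta}$.*

*(b) In regime H, $E_k\asymp\sum_{l\ne k}a_l+a_0+\lambda s+m^{-1/2}$ uniformly in $\lambda,y$. If $|P_Uh|\to0$ and $|h|\to\sigma$, the vector*

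$$B=\lambda su_k+\sum_{l\ne k}a_l(u_l-u_k)+(\lambda s+a_0)h$$

*satisfies $|B|^2+\sigma^2/m_k=(1+o(1))E_k^2$.*

*(c) In regime H, if $0\le\lambda=O(\log m)$ and $\lambda s=O(R)$, then*

$$e^{\lambda\sigma^2+O(\lambda z\sqrt s)}/m_k=(1+o(1))a_0+o(R).$$

*Proof.* (b) Taking the inner product with $-u_k$ shows that the first norm in $E_k$ is at least $\Delta\sum_{l\ne k}a_l-\lambda s$. Together with the other two terms, this gives the stated order. Expanding $|B|^2$ gives the second claim.

(a) Regime L is immediate. In regime H we have $d-d_*\sim d$, and (b) gives

$$R\asymp\min_{\lambda\ge0}\big(e^{-\lambda\kappa}+\lambda/d+e^{\lambda\sigma^2}/m+m^{-1/2}\big).$$

Since $\kappa\le\Delta$, the first two terms sum to at least $c\log d/d$. The first and third sum to at least $m^{-\Delta/(\Delta+\sigma^2)}$. This proves the lower bound.

For the upper bound take $\lambda=\kappa^{-1}\log\min(d,m^\theta)$. Only the third term needs checking. If $d>\log^4m$, then $\lambda\le\theta\Delta^{-1}\log m+o(1)$, so that term is $O(m^{\theta\sigma^2/\Delta-1})=O(m^{-\theta})$. Otherwise it is $m^{-1+o(1)}$.

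(c) If $d>\log^4m$, then $\lambda z\sqrt s\to0$. Otherwise $\lambda=O(\log d)$ by (a), and both the left side and $a_0$ are $m^{-1+o(1)}=o(R)$. ∎

### 4.2 Analysis I: Scalar Weights

Here $A=\lambda I$ with $\lambda\ge0$. The first theorem makes none of the asymptotic assumptions. For $\delta\in(0,1)$ put

$$n=\min_km_k-1,\qquad t=\sqrt{2\log(10m^2/\delta)},\qquad \bar\sigma=\sigma+t\sqrt s,$$

$$b=\lambda\sqrt s\,(1+\bar\sigma),\qquad \xi=\sqrt s\;\bar\Phi^{-1}\Big(\frac{\delta}{2mC}\Big).$$

**Theorem 1.** *Assume $\eta:=4bte^{2bt}/\sqrt n\le1/2$. With probability at least $1-\delta$, every token $i$, with $k=k_i$, satisfies*

$$|x_i'-u_k|\le\sum_{l\ne k}\frac{2m_lr_{kl}}{m_k-1}e^{-\lambda r_{kl}(r_{kl}/2-\xi)}+\frac{2\bar\sigma e^{\lambda(\bar\sigma^2+t\sqrt s)}}{m_k-1}+\lambda s|x_i|+\frac{2\bar\sigma e^{b^2/2}+4t\sqrt s\,e^{2bt}}{\sqrt n}.$$

*Proof.* The hypothesis forces $b\le t/4$, since otherwise $\eta\ge t^2e^{t^2/2}/\sqrt m>1/2$. For each token we require

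$$|h|\le\bar\sigma,\qquad\langle h,u_k\rangle\le t\sqrt s,\qquad\sqrt s|G|\le\bar\sigma,\qquad\max_{j\ne i}|g_j|\le t.$$

The first condition gives $\beta\le b$. Given such an $h$, apply Lemma 2 in each cluster to $e^{\beta g}$, $e^{2\beta g}$ and $(g-\beta)e^{\beta g}$. The last function has mean zero, and its derivative is bounded by $(1+\beta^2)e^{2\beta|g|}$. We obtain

$$|Z_l-e^{\beta^2/2}|\le\frac\eta2,\qquad|Y_l-e^{2\beta^2}|\le\eta,\qquad|T_l-\beta|\le\frac{4te^{2bt}}{\sqrt n}.\tag{4}$$

The third bound uses $Z_l\ge\frac34e^{\beta^2/2}$ and $(1+\beta^2)e^{-\beta^2/2}\le\frac32$. Over all tokens, these requirements fail with probability at most $m(m+2+6C)e^{-t^2/2}\le\delta/2$, since $C\le m/2$. Except with a further probability $\delta/2$,

$$\langle x_i,u_k-u_l\rangle\ge r_{kl}(r_{kl}/2-\xi)\qquad\text{for all }i\text{ and }l\ne k=k_i.$$

By (4), $Z_l/Z_k\le2$, $Z_k\ge1/2$ and $Y_l/Z_l^2\le4e^{b^2}$. So (2) bounds $\sum_{l\ne k}p_lr_{kl}$ and $p_0|h|$ by the first two terms of the theorem, and gives $\nu\le2e^{b^2/2}/\sqrt n$. Since $\sqrt s\beta=\lambda s|x_i|$, the claim follows from (1) and the last bound in (4). ∎

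**Theorem 2.** *If $d-d_*\to\infty$, some sequence $A=\lambda_mI$ guarantees $(1+o(1))R$.*

*Proof.* By a diagonal argument, it suffices to fix $\gamma,\delta>0$ and obtain error at most $(1+\gamma+o(1))R$ with probability at least $1-\delta-o(1)$.

*Regime L.* Take $\lambda=(1+\gamma)\kappa^{-1}\log(\kappa d)$, which is $o(d)=o(\log m)$. Then $t\sqrt s=O(1)$, and $bt$ and $b^2$ are $o(\log m)$. Theorem 1 applies, and its second and fourth terms are at most $m^{-1/2+o(1)}=o(R)$.

Since $\xi=\sqrt s(z+O(1/z))$, we have

$$r_{kl}(r_{kl}/2-\xi)\ge\kappa-O(1/d)=(1-o(1))\kappa.$$

The first term is therefore $O(1/(\kappa d))=o(R)$. Finally, $\Pr(|x_i|>\rho+\sqrt s)\le\bar\Phi(z+1)=o(1/m)$. So w.h.p. the third term is at most $(1+\gamma+o(1))R$ for all $i$.

*Regime H.* Let $\lambda$ attain the minimum defining $R$. By Lemma 3(b), $\lambda s$, $a_0$ and all $a_l$ are $O(R)$ for $|y|\le z\sqrt s$. Thus $\lambda=O(\log m)$, and $\lambda=O(\log d)$ when $d\le\log^4m$. It follows that $\lambda\sqrt s\to0$. Also $bt\to0$ when $d>\log^4m$, and $bt=o(\log\log m)$ otherwise. In both cases $\eta\to0$ and $t\sqrt s\,e^{2bt}/\sqrt n=o(R)$.

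Work on the event from the proof of Theorem 1. By Gaussian tails and a union bound, w.h.p. all tokens also satisfy

$$|P_Uh|\le(z+1)\sqrt s,\qquad|h|=\sigma+O(z\sqrt s),\qquad|\langle D,G\rangle|\le2z|D|.$$

For the first bound, the failure probability per token is $O(z^Ce^{-(z+1)^2/2})=o(1/m)$.

For each token choose $y\in U$ with $|y|\le z\sqrt s$ and $|y-P_Uh|\le\sqrt s$. By (2), (4) and Lemma 3(c), uniformly in $i$,

$$p_l/p_k=(1+o(1))a_l\quad(l\ne k),\qquad p_0/p_k=(1+o(1))a_0+o(R).$$

Hence $p_k\to1$, $\nu^2=(1+o(1))/m_k$ and $D=B+o(R)$. Since $z\sqrt s\to0$, (1) and Lemma 3(b) give

$$|x_i'-u_k|^2\le E_k(\lambda,y)^2+o(R^2)\le(1+o(1))R^2.\qquad∎$$

### 4.3 Analysis II: Arbitrary Weights

We now allow any matrix $A$, with no condition on its symmetry, rank or norm. Lemmas 4–6 assume that $d-d_*\to\infty$ and that $A$ guarantees $(1-\gamma)R$ for a fixed $\gamma\in(0,1)$, possibly only along a subsequence. Theorem 3 derives a contradiction.

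A guarantee for all tokens must cover rare ones, which motivates the following definition. A *test* chooses, for each $m$, a token $i$ and a possibly random placement. It then conditions $h_i$ on an event of probability at least $c/m$ given the placement, leaving the other noises unchanged. A test is *invariant* if the placement is rotated by a uniform orthogonal matrix and the event depends only on the inner products among $u_1,\dots,u_C,h_i$. Lemma 1 holds in every test.

**Lemma 4.** *In every test,*

$$|x_i'-u_k|^2=(1+o_P(1))(|D|^2+\sigma^2\nu^2).$$

*Moreover, w.h.p. $|x_i'-u_k|\le(1-\gamma)R$, $|D|\le R$ and $c\le|Qh|\le|h|\le K$, with constants independent of the test.*

*Proof.* The display follows from (1), since $|G|^2/d\to1$ in probability and $\langle D,G\rangle=O_P(|D|)$.

Fix a placement. Let $N$ count the tokens of cluster $k$ whose noise lies in the chosen event. It is binomial with mean $\mu\ge c$. By exchangeability and Cauchy–Schwarz,

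$$\mu\Pr\big(|x_i'-u_k|>(1-\gamma)R\ \big|\ \text{event}\big)\le\mathbb E\big[N\mathbf 1_{\mathrm{err}>(1-\gamma)R}\big]\le\sqrt{(\mu^2+\mu)\,o(1)}.$$

This is uniform in the placement and proves the error bound. The bound on $|D|$ follows.

Finally, $d\ge c\log m$, so chi-square tails give $\Pr(|Qh|<c)+\Pr(|h|>K)\le m^{-2}$ for suitable constants. Conditioning multiplies this probability by $O(m)$ at most. ∎

Put $\zeta=\sqrt R$ in regime L and $\zeta=R+z\sqrt s$ in regime H. In both, $\zeta\to0$.

**Lemma 5.** *There is a deterministic $\Lambda=\log(1/\zeta)-O(1)$ such that $(1-p_k)/p_k\le e^{-\Lambda}$ w.h.p. in every test. For all large $m$, all placements and all $v=u_k-u_l$ with $l\ne k$,*

$$u_k^\top Av-z\sqrt s\,|Av|\ge\Lambda.\tag{5}$$

*In regime L, every test also has $Z_l=(1+o_P(1))e^{\beta^2/2}$ and $T_l=\beta+O_P(m^{-1/3})$.*

*Proof.* We first show that $\sqrt s|T|\le K\zeta$ w.h.p. In regime H this follows from $\max_j|g_j|\le2z$.

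In regime L let $\beta_0=\sqrt{R\log m}$. Then $\beta_0\to\infty$ and $\beta_0^2=o(\log m)$. The function

$$F(a)=\log\sum_{j=1}^me^{a\langle\hat q,\,x_j-u_k\rangle}$$

is convex, with $F(0)=\log m$ and $F'(|q|)=\langle\hat q,x_i'-u_k\rangle$. Keep only the indices in $J_k$ and apply (3) with $\beta_0$ in place of $\beta$. This gives $F(\beta_0/\sqrt s)-F(0)\ge\beta_0^2/2-K$ w.h.p. If also $\beta\ge\beta_0$, convexity yields

$$|x_i'-u_k|\ge F'(\beta_0/\sqrt s)\ge\sqrt s\,(\beta_0^2/2-K)/\beta_0\ge c\sqrt R.$$

By Lemma 4 this has vanishing probability. So $\beta<\beta_0$ w.h.p., and (3) gives the estimates on $Z_l$ and $T_l$. Consequently $\sqrt s|T|\le K\sqrt R$.

In both regimes, (1) now gives $|p_0h+\sum_{l\ne k}p_l(u_l-u_k)|\le K\zeta$ w.h.p. Applying $Q$ shows $p_0\le K\zeta$. The inner product with $u_k$ then shows $\sum_{l\ne k}p_l\le K\zeta$. These constants do not depend on the test.

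For (5), take a placement minimizing its left side. Condition on $h^\top Av\le-z\sqrt s|Av|$, which has probability at least $1/m$. Then $\langle q,v\rangle$ is at most the left side of (5).

Fix a constant integer $M\ge n_k/n_l$. Given $x$, the sum $n_kZ_k$ is independent of $n_lZ_l$ and is stochastically dominated by a sum of $M$ independent copies of $n_lZ_l$. A specified one of $M+1$ such copies is largest with probability at least $1/(M+1)$. With at least that probability, therefore, $n_lZ_l\ge n_kZ_k/M$. This event intersects $\{p_l/p_k\le K\zeta\}$ for large $m$, and there (2) gives $\langle q,v\rangle\ge\log(1/\zeta)-\log(KM)$. ∎

Define $\tau=\operatorname{tr}(A)/d$ and $f=\|A\|_F/d$. Cauchy–Schwarz gives $|\tau|\sqrt s\le\sigma f$.

**Lemma 6.** *We have $\tau\ge\Lambda/\Delta$ and $f=o(\tau)$. In an invariant test, with $S=\operatorname{span}(U,h)$,*

$$P_Sq=\tau x+O_P(f),\qquad\mathbb E\big[\beta^2\,\big|\,|x|\big]=\sigma^2|x|^2f^2.$$

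*Proof.* For a uniform orthonormal pair $e,e'$, the second and fourth moments on the sphere give

$$\mathbb E\,e^\top Ae=\tau,\qquad\operatorname{Var}(e^\top Ae)\le2f^2,\qquad\mathbb E(e^\top Ae')^2\le2f^2,$$

$$\mathbb E|Ae|^2=df^2,\qquad\mathbb E|Ae|^4\le3d^2f^4.\tag{6}$$

By Hölder's inequality, $\mathbb E|Ae|\ge f\sqrt{d/3}$. The same bounds hold for $A^\top$.

Average (5) over rotations for a closest pair of centers. The result is $\tau\Delta\ge\Lambda+z\sigma rf/\sqrt3$, which proves the first two claims.

In an invariant test, condition on all inner products among $u_1,\dots,u_C,h$. The Gram–Schmidt basis of $S$ is then a uniform frame of at most $C+1$ vectors. By (6), the compression of $A$ to $S$ is $\tau I+O_P(f)$. The direction of $x$ is uniform, which gives the formula for $\beta^2$. ∎

**Theorem 3.**

*(a) If $d-d_*$ does not tend to $+\infty$, no estimator guarantees an error smaller than $r/2$, even if it knows the centers.*

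*(b) If $d-d_*\to\infty$ and $\gamma\in(0,1)$ is fixed, no sequence of matrices guarantees $(1-\gamma)R$, even along a subsequence.*

*Proof.* (a) Along a subsequence $d\le d_*+K$, so $r/(2\sqrt s)=z\sqrt{d/d_*}\le z+O(1/z)$. Take a closest pair $k,l$. Each token of either cluster is closer to the other center with probability at least $c/m$. With probability bounded below, both clusters contain such a token, and exchanging the two labels increases the likelihood.

Under the uniform prior on labelings with the given cluster sizes, maximum likelihood maximizes the probability of recovering all labels. Hence no method recovers them w.h.p. An estimator with error below $r/2$ would do so.

(b) Suppose such a sequence exists. We begin with an observation used in the first two cases. Consider an invariant test in which $\sqrt s(T_l-\beta)=o_P(R)$ for all $l$. Lemmas 1, 5 and 6 give

$$P_SD=p_0h+\sum_{l\ne k}p_l(u_l-u_k)+\tau s\,(x+o_P(1))+o_P(R).\tag{7}$$

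Take the inner product with $Qh$ and then with $u_k$. Since $|D|\le R$ w.h.p., we obtain

$$\tau s=O(R),\qquad 1-p_k=O(R)\ \text{ w.h.p.}\tag{8}$$

After passing to a subsequence, one of three cases holds.

**Case 1: regime L.** By Lemma 5, (7) and (8) hold in every invariant test. We use one test to show that $\tau$ is large and another to turn this into an error.

Let $v=u_k-u_l$ for a closest pair. Condition on $\langle x,v\rangle\le\kappa$, which has probability $1/m$. If $x_\perp$ is the component of $x$ orthogonal to $v$, then

$$\langle q,v\rangle=\langle x,v\rangle\,\frac{v^\top Av}{r^2}+x_\perp^\top Av.$$

Here $v^\top Av/r^2=(1+o_P(1))\tau$, and the last term has a symmetric distribution given $v$. So $\langle q,v\rangle\le(1+o(1))\kappa\tau$ with probability at least $1/2-o(1)$. Since $Z_l/Z_k\to1$ in probability, (2) and (8) give $e^{-(1+o(1))\kappa\tau}=O(R)$. Thus

$$\kappa\tau\ge(1-o(1))\log(1/R)=(1-o(1))\log(\kappa d).\tag{9}$$

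Next condition on $\{|x|\ge\rho,\ \langle h,u_k\rangle\ge0\}$. This has probability at least $1/(2m)$, because reversing a negative component of $h$ along $u_k$ increases $|x|$. The part of $h$ orthogonal to $u_k$ still has a uniform direction. Hence

$$\langle q,u_k-u_l\rangle\ge\tau(\Delta-o_P(1))\qquad(l\ne k).$$

In regime L we have $\kappa\le(1-c)\Delta$, so (2) and (9) give $p_l=o_P(R)$ for $l\ne k$. By (8), $\tau=o(\log m)$, so w.h.p. $p_0\le m^{-1+o(1)}=o(R)$. Now (7) and (9) yield

$$|D|\ge(1-o_P(1))\tau s\rho-o_P(R)\ge(1-o_P(1))R.$$

This contradicts Lemma 4.

**Case 2: regime H and $f\to0$.** Choose $k$ and $y\in U$ with $|y|\le z\sqrt s$ and $E:=E_k(\tau,y)\ge R$. Rotate $y$ together with the centers and condition on $|P_Uh-y|\le\sqrt s$. After scaling by $s^{-1/2}$, this region contains a ball of radius $1/2$ inside the centered ball of radius $z$ in $U$. Its probability is therefore at least $ce^{-z^2/2}\ge c/m$, so this is an invariant test.

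Here $\beta=O_P(f)$. By (3), $Z_l=1+o_P(1)$ and $T_l=\beta+O_P(m^{-1/2})$, so (7) and (8) apply. Lemma 6 and $\tau\sqrt s\le\sigma f$ give

$$\langle q,u_k-u_l\rangle=\tau\langle u_k+y,u_k-u_l\rangle+o_P(1),\qquad\langle q,h\rangle=\tau\sigma^2+O(\tau z\sqrt s)+o_P(1).$$

Since $p_0/p_k\to0$ in probability, (2) forces $\tau=O(\log m)$. Evaluate $a_0$, $a_l$ and $B$ at $\lambda=\tau$. By (2) and Lemma 3(c),

$$p_l=(1+o_P(1))a_l\quad(l\ne k),\qquad p_0=(1+o_P(1))a_0+o_P(R).$$

Thus $P_SD=B+o_P(E)$. Lemma 3(b) and $\nu^2\ge p_k^2/m_k$ give $|D|^2+\sigma^2\nu^2\ge(1-o_P(1))E^2$, contradicting Lemma 4.

**Case 3: regime H and $f\ge c$.** Use the invariant test without conditioning, with $k$ a smallest cluster. By Lemma 6, $\langle q,Qh\rangle=\tau(\sigma^2+o_P(1))$, and $|P_Uq|\le K\tau$ w.h.p. Hence $\langle Q\hat q,Qh\rangle>0$ and $|Q\hat q|\ge c$ w.h.p.

By (6) and the Paley–Zygmund inequality, $\beta$ exceeds a constant $c_1>0$ with probability bounded below. Each $T_l$ is nondecreasing in $\beta$, since its derivative is a variance. Applying (3) at $c_1$ shows that $T\ge c_1/2$ with probability bounded below. On the intersection of these events, the two terms of

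$$QD=p_0Qh+\sqrt s\,TQ\hat q$$

have nonnegative inner product. Therefore $R\ge c\sqrt s$. Since $\log d/d=o(\sqrt s)$, Lemma 3(a) implies

$$R\asymp m^{-\theta},\qquad d\ge cm^{2\theta},\qquad\Lambda\ge\theta\log m-O(\log\log m).\tag{10}$$

We next use the self-weight. We have $\langle q,h\rangle=\tau\sigma^2+O_P(f)$, and $n_kZ_k\le me^{\beta(z+1)}$ w.h.p. Since $\mathbb E\beta^2=\sigma^2(1+\sigma^2)f^2$, Markov's inequality gives $\beta\le1.1\,\sigma\sqrt{1+\sigma^2}\,f$ with probability at least $1/6$. Combining these with $p_0/p_k\le e^{-\Lambda}$ yields

$$\tau\sigma^2\le\log m-\Lambda+\big(1.1\,\sigma\sqrt{1+\sigma^2}+o(1)\big)zf.\tag{11}$$

*Suppose $r<2$.* For any orthonormal $u,e$, the vectors $u$ and $(1-\Delta)u+\sqrt{\Delta(2-\Delta)}\,e$ form a closest pair in some placement. So (5) gives

$$\sqrt{\Delta(2-\Delta)}\;u^\top Ae\le\Delta\,u^\top Au.$$

Maximizing over $e$ shows that $|A^\top u|\le Ku^\top Au$ for every unit $u$. Averaging over $u$ gives $f\le K\tau/\sqrt d$. Then $zf=o(\tau)$, so (11) gives $\tau=O(\log m)$. By (10), $f\to0$, a contradiction.

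*Suppose $r=2$ and $\sigma^2<2$.* Then $\theta=1/2$ and $d\ge cm$. The choice $\lambda=\log m/(\Delta+\sigma^2)$ makes $a_0$, $a_l$ and $\lambda s$ all $o(m^{-1/2})$. So $R\sim\sigma/\sqrt{m_k}$. But $\sigma\nu\ge(1-o_P(1))\sigma/\sqrt{m_k}$, contradicting Lemma 4.

*Suppose $r=2$ and $\sigma^2\ge2$.* The centers are $\pm u$, and (5) reads $u^\top Au-\Lambda/2\ge z\sqrt s|Au|$ for every unit $u$. Take $L^2$ norms over the sphere, using (6) and $\tau\ge\Lambda/2$. This gives

$$\tau\ge\Lambda/2+(\sigma z-\sqrt2)f.$$

For $\sigma^2\ge2$ we have $\sigma^2>1.1\sqrt{1+\sigma^2}$. Substitution into (11) therefore gives

$$(1+\sigma^2/2)\Lambda\le\log m-czf\le\log m-c\sqrt{\log m}.$$

Since $\theta=1/(1+\sigma^2/2)$, this contradicts (10). ∎

## 5 Comparison and Ablation

### 5.1 Comparison to the Earlier Guarantee

Theorem 2 in the supplement of Xu et al. (2021) asserts $\mathrm{err}(\lambda I)\le\sigma/2$ with probability $1-4\delta$. In our notation, its hypotheses are $\sigma\le1$, $|r-\sqrt2|\le1/2$, $d\ge\log(m/(2\delta\sigma^2))$ and

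$$\lambda\sqrt{\frac1d\log\frac{2m}{\delta\sigma}}\le\frac1{80},\qquad\frac m{m_k}e^{-\lambda/2}\le\frac\sigma{24}\quad\text{for all }k.\tag{12}$$

These hypotheses are not sufficient. Take orthonormal centers and $\sigma=1$, fix $m$, $\delta$ and a large $\lambda$, and let $d\to\infty$. All the hypotheses eventually hold, while the self-weight converges in probability to

$$\frac{e^{2\lambda}}{e^{2\lambda}+(m_k-1)e^\lambda+m-m_k}.$$

For large $\lambda$ this is close to $1$, so the error is close to $\sigma$.

Theorem 1 supplies a repair. Assume $\sigma\le1$ and (12). Assume also $\langle u_k,u_l\rangle\le1/2$ for $l\ne k$, a bound the earlier proof uses, and add the condition $m_k\ge50e^{\lambda\sigma^2}$ for all $k$. Apply Theorem 1 with $4\delta<1$ in place of $\delta$. Then

$$\lambda\ge6,\qquad\xi\le t\sqrt s,\qquad\lambda t\sqrt s\le\sigma/40,\qquad bt\le0.051,\qquad n\ge49.$$

The four terms are at most $0.09\sigma$, $0.05\sigma$, $0.01\sigma$ and $0.30\sigma$, so the error is below $\sigma/2$.

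Theorems 2 and 3 replace $\sigma/2$ by the optimal vanishing error, for every fixed $\sigma$ and geometry. For orthonormal centers and $\sigma=1$, condition (12) requires $d>3\cdot10^5\log m$, whereas $d_*\sim4\log m$.

### 5.2 Ablation of the Self-Weight and the Bias

Suppose $d/(m^\theta\log m)\to\infty$. If $2\sigma^2<r^2$, the choice $\lambda=\log m/(\Delta+\sigma^2)$ gives $R\sim\sigma/\sqrt{\min_km_k}$. This is the error of the cluster means computed with the true labels.

If instead $2\sigma^2>r^2$, then $\theta<1/2$. For two clusters of size $N$,

$$R^2\sim\min_{\lambda\ge0}\Big(r^2e^{-2\lambda\Delta}+\frac{\sigma^2e^{2\lambda\sigma^2}}{N^2}\Big)=\Big(\frac{r^2}{1-\theta}\Big)^{1-\theta}\Big(\frac{\sigma^2}{\theta N^2}\Big)^{\theta}.$$

By Theorem 3, no key–query matrix avoids this slower rate. A small change to the layer does avoid it. We combine diagonal removal (El Karoui and Wu, 2016) with a residual correction of the linear term, as in Gabet et al. (2026).

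**Corollary 1.** *Let $d>\log^4m$ and $\lambda=\Delta^{-1}\log m$, and set*

$$\tilde x_i=\frac{\sum_{j\ne i}e^{\lambda\langle x_i,x_j\rangle}x_j}{\sum_{j\ne i}e^{\lambda\langle x_i,x_j\rangle}}-\lambda sx_i.$$

*Then w.h.p. $|\tilde x_i-u_{k_i}|\le(1+o(1))\,\sigma/\sqrt{m_{k_i}}$ for all $i$.*

*Proof.* Decomposition (1) holds for the masked average with $p_0=0$, and the formulas for $p_l/p_k$ and $\nu$ are unchanged. Use the event in the proof of Theorem 1 with $\delta=1/m$. Since $\lambda t\sqrt s\to0$, (2) and (4) give

$$p_l=O(1/m)\ \ (l\ne k),\qquad\sqrt s\,T\hat q=\lambda sx_i+o(m^{-1/2}),\qquad\nu^2=(1+o(1))/m_k.$$

The residual term cancels $\lambda sx_i$, and $\sqrt s|G|\le\bar\sigma=(1+o(1))\sigma$. ∎

## 6 Conclusion

We have determined the optimal worst-token error of one softmax attention layer on a Gaussian mixture, up to a factor $1+o(1)$. It vanishes at exactly the dimensions where all labels can be recovered, and scalar weights achieve it. The lower bound concerns one head with identity values and a key–query matrix chosen independently of the sample. Exact constants with a general value matrix, several heads or a growing number of clusters are not addressed here.

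## References

- L. Bohbot, C. Letrouit, G. Peyré and F.-X. Vialard. Token sample complexity of attention. arXiv:2512.10656, 2025.
- E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
- S. Chang et al. Making vision transformers efficient from a token sparsification view. arXiv:2303.08685, 2023.
- S. Chen, Z. Lin, Y. Polyanskiy and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.
- X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 2021.
- N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Annals of Statistics*, 2016.
- S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
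- B. Landa, R. R. Coifman and Y. Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402, 2020.
- M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
- R. Maulen-Soto, P. Marion and C. Boyer. Attention-based clustering. arXiv:2505.13112, 2025.
- M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022.
- M. Smart, A. Bietti and A. M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. arXiv:2502.05164, 2025.
- M. Smart, S. Ganguly, N. Metya, A. V. Morozov and A. M. Sengupta. Attention as in-context empirical Bayes: a two-stage view via particle dynamics. arXiv:2605.29351, 2026.
- T. Xu, W. Chen, P. Wang, F. Wang, H. Li and R. Jin. CDTrans: cross-domain transformer for unsupervised domain adaptation, with supplementary material. arXiv:2109.06165, 2021.
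- N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.
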